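\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}

\title{Low-Rank Cross-Kernels and Their Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem*{TLem}{Tangency Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\frk}{\operatorname{frk}}
\newcommand{\crk}{\operatorname{crk}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}
\maketitle

\begin{abstract}
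The rank of a polynomial cross-kernel equals the feature rank of the data if the
basis points feature-span a manifold containing the data. We ask what the rank
still tells us when the basis points come from any irreducible algebraic set that
lies in no hyperplane, for instance a curve. The rank can then drop as the kernel
degree is raised. We prove that (a) it cannot collapse: rank $r$ forces feature
rank at most $2^{2^{11r}}$, whatever the dimensions and degrees involved. This
follows from (b) an explicit bound on the rank of any kernel that solves a monic
equation with coefficients of low rank. For diagonal kernels, (b) contains the
theorem of Fuchs, Mantova and Zannier on sparse polynomials. It gives that theorem
a short new proof and a bound that is polynomial in the degree of the equation, and
it lowers the bound in Schinzel's conjecture on composite polynomials from triply
to doubly exponential.
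\end{abstract}

\section{Introduction}

Ever since Williams and Seeger~\cite{WS} brought the Nystr\"om method to machine
learning, rectangular kernel matrices have served as inexpensive substitutes for
square ones. Kir\'aly, Kreuzer and Theran~\cite{KKT} proposed to index the columns
by \emph{basis points} $z_j$ taken from a manifold $\calZ\subseteq\R^n$ of the
user's choice, and the rows by points $x_i$ of the data manifold
$\calX\subseteq\R^n$. They showed that the resulting \emph{cross-kernel matrix}
carries geometric information. In particular, for the polynomial kernel and enough
points, its rank is the \emph{feature rank} of $\calX$, that is, the dimension of
the span of $\calX$ in feature space~\cite[Theorem~3.3]{KKT}. Two features of this
result lead to our question.

{\bf (A)} It assumes $\calX\subseteq\calZ$. As $\calX$ is unknown, the user can be
sure of this only by taking $\calZ=\R^n$. For the linear kernel much less is
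needed: it suffices that $\calZ$ lies in no hyperplane.

{\bf (B)} Without the assumption, the two feature spans can be largely orthogonal.
In Section~\ref{Sec:ex} we give two curves in $\R^{12}$ whose linear cross-kernel
has the full rank $13$, while the quadratic one has rank $12$. The quadratic
feature rank of the data is $25$.

\emph{How far can this go? Can the cross-kernel rank stay bounded while the feature
rank grows without bound?} For irreducible manifolds we show that it cannot.

{\bf (1)} If the cross-kernel has rank $r$ in a single degree, then the rank of the
linear cross-kernel is bounded in terms of $r$ alone. This limits the
cancellation in~(B).

{\bf (2)} If moreover $\calZ$ lies in no hyperplane, then the feature rank of
$\calX$ is bounded in terms of $r$ alone. Thus low rank certifies simple data under
the weak hypothesis in~(A).

We now indicate where the difficulty lies and how it is overcome. Precise statements
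start in Section~\ref{Sec:ranks}, and the proofs are in the Appendix.

{\bf Why linear algebra does not suffice.}
Claim (1) says that an entrywise root of a matrix of low rank has low rank. This is
false for finite matrices, as a Hadamard matrix and its entrywise square show. It is
also false for factors in place of roots: D'Angelo and Lebl~\cite{DL} exhibit such
collapses for products of Hermitian polynomials. Altschuler and Parrilo~\cite{AP}
bound kernel ranks on varieties from above, with equality for generic kernels. Helal
and Lebl~\cite{HL} bound from below the ranks of multiples of powers of a polynomial
of bidegree $(1,1)$. We need a bound for all kernels, uniform in their degrees.

{\bf The diagonal case is a classical problem.}
The rank of the kernel $f(st)$ is the number of terms of the polynomial $f$. For
these kernels, (1) is the conjecture of R\'enyi and Erd\H{o}s~\cite{Erdos} that a
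polynomial with a sparse power is sparse. It was proved by Schinzel~\cite{Sch}, and
with a better bound by Schinzel and Zannier~\cite{SZ}. Zannier~\cite{Z08} extended it
to compositions, as Schinzel had conjectured. Fuchs, Mantova and Zannier~\cite{FMZ}
extended it to roots of all monic equations, and theirs is the closest earlier
result. These proofs work with the exponents of the monomials, which have no
counterpart for a general kernel.

{\bf From roots to tangencies.}
We replace the exponents by geometry. If an equation has an unexpected root on
$\calX\times\calZ$, then $\calX\times\calZ$ is tangent to the branch locus of the
equation at a fixed proportion of their common points. So many tangencies force an
algebraic relation of bounded degree between the position and the velocity of a
point moving on $\calZ$. Each new relation lowers a dimension, so this can happen
only a bounded number of times.

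\section{Some ranks for polynomial kernels}
\label{Sec:ranks}

We first express the cross-kernel rank as the rank of a tensor. Then we state the
main result in the language of tensors, where it no longer refers to an embedding of
the manifolds.

\subsection{Cross-kernel ranks and tensor ranks}

As in~\cite{KKT}, fix $\theta\in(0,1)$ and let
$k_{\le d}(x,z)=(\theta\langle x,z\rangle+1)^d$ for $d\ge1$.

\begin{Def}
Let $\calX,\calZ\subseteq\R^n$ be non-empty algebraic sets.\\
(a) The {\it cross-kernel rank} $\crk_d(\calX,\calZ)$ is the largest rank of a matrix
$(k_{\le d}(x_i,z_j))_{ij}$ with $x_i\in\calX$ and $z_j\in\calZ$.\\
(b) The {\it feature rank} $\frk_d(\calX)$ is the dimension of the space of functions
on $\calX$ given by polynomials of degree at most $d$. By the duality of~\cite{KKT},
this is the dimension of the feature span.\\
(c) For $\CC$-algebras $A$ and $B$, the {\it rank} of $y\in A\otimes B$ is the least
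$\rho$ such that $y=\sum_{i=1}^{\rho}a_i\otimes b_i$. All tensor products are
over~$\CC$.
\end{Def}

\begin{Prop}\label{Prop:tensor}
Let $A$ and $B$ be the rings of complex-valued polynomial functions on $\calX$ and
$\calZ$. The rank of $y\in A\otimes B$ is the largest rank of a matrix
$(y(x_i,z_j))_{ij}$. If $\calX$ and $\calZ$ are irreducible, then $A$ and $B$ are
integral domains.
\end{Prop}

\subsection{Ranks of powers and ranks of roots}

In this subsection $A$ and $B$ are arbitrary integral domains containing $\CC$. The
first statement extends Haj\'os' lemma on multiple roots of sparse polynomials. It
will remove the kernel degree from our bounds.

\begin{Prop}\label{Prop:power}
If $y\in A\otimes B$ has rank at least $2$, then $\rk y^d\ge d+1$ for all $d\ge1$.
\end{Prop}

Our main result is the following.

\begin{Thm}\label{Thm:root}
Let $l\ge1$ and $v_1,\dots,v_l\in B$. Let $P\in A[V_1,\dots,V_l,Y]$ be monic in $Y$
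and of total degree at most $D$. Then every $y\in A\otimes B$ with
$P(v_1,\dots,v_l,y)=0$ satisfies
$$\rk y\;\le\;(2D)^{2^{9l}}.$$
\end{Thm}

No condition is placed on the $v_i$ or on the coefficients of $P$. In particular, the
theorem applies to every equation $y^D+c_1y^{D-1}+\dots+c_D=0$ in $A\otimes B$ with
$\sum_i\rk c_i\le l$.

\section{Feature ranks and cross-kernel matrices}

Throughout this section, $\calX,\calZ\subseteq\R^n$ are irreducible algebraic sets.
Neither needs to contain the other, and their dimensions and degrees are arbitrary.

\begin{Thm}\label{Thm:cross}
Let $d,r\ge1$. In (a)--(c), assume that $\crk_d(\calX,\calZ)\le r$.\\
(a) {\rm (No Collapse)} \ We have $\crk_1(\calX,\calZ)\le(2r)^{2^{9r}}$.\\
(b) {\rm (Subspace Certificate)} \ If $\calZ$ lies in no affine hyperplane, then
$\calX$ lies in an affine subspace of dimension less than $(2r)^{2^{9r}}$.\\
(c) {\rm (Feature Rank Certificate)} \ If $\calZ$ lies in no affine hyperplane, then
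$\frk_d(\calX)\le2^{2^{11r}}$.\\
(d) {\rm (Other Kernels)} \ Let $p(x,z)$ be a polynomial, and let $g$ be a univariate
polynomial of degree $d$. If the kernel $g(p(x,z))$ has rank at most $r$ on
$\calX\times\calZ$, then $p$ has rank at most $(2d)^{2^{9r}}$ there.
\end{Thm}

By irreducibility, one matrix decides the hypothesis: $\crk_d(\calX,\calZ)\le r$ holds
exactly when the cross-kernel matrix of $r+1$ generic data points and $r+1$ generic
basis points is singular. The theorem concerns exact rank, and we claim nothing about
small singular values.

\section{Cross-kernels and sparse polynomials}

Theorem~\ref{Thm:root} also gives new bounds in the diagonal case, and it applies to
the Hermitian ranks studied in~\cite{DL,HL}.

\begin{Cor}\label{Cor:sparse}
(a) Let $P\in\CC[V_1,\dots,V_l,Y]$ be monic in $Y$ and of total degree at most $D$,
where $l\ge1$. Let $M_1,\dots,M_l$ be monomials and $f$ a polynomial, in any number of
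variables. If $P(M_1,\dots,M_l,f)=0$, then $f$ has at most $(2D)^{2^{9l}}$ terms.\\
(b) Let $f,g\in\CC[x]$ be non-constant. If $g(f(x))$ has at most $l$ non-constant
terms, then $f$ has at most $(4l^2)^{2^{9l}}$ terms.\\
(c) Let $q(z,\bar z)$ be a non-zero polynomial on $\CC^n$. If the coefficient matrix of
$q^d$ has rank $r$ for some $d\ge1$, then that of $q$ has rank at most $(2r)^{2^{9r}}$.
\end{Cor}

\begin{Rem}
(a) The existence of a bound in Corollary~\ref{Cor:sparse}.a, for one variable, is the
main theorem of~\cite{FMZ}. The bound there is effective but is not made explicit.\\
(b) The existence of a bound in Corollary~\ref{Cor:sparse}.b is the theorem
of~\cite{Z08}. The best explicit version we know is due to Karolus~\cite{Kar}: $f$ is a
quotient of two polynomials with at most $(4l)^{(2l)^{(3l)^{l+1}}}$ terms each. Our
bound has one exponential less and applies to $f$ itself.\\
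(c) For pure powers of sparse polynomials, the singly exponential bound of~\cite{SZ}
remains better than ours.\\
(d) Several ingredients of our proof have earlier sources. Corvaja and
Zannier~\cite{CZ} control multiple zeros through the common divisor of a function and
its derivative, in the setting of $S$-units. Our use of the Hodge index theorem is in
the spirit of the Castelnuovo--Severi inequality and of Bombieri's treatment of Weil's
decomposition theorem~\cite{Bom}. The Sylvester matrix on a curve is of the kind used
by Eisenbud and Schreyer~\cite{ES}. The passage from high multiplicity to low degree is
a theorem of Waldschmidt and Skoda~\cite{Wal,Sko}.
\end{Rem}

\section{Examples}
\label{Sec:ex}

The examples show that (a) the rank can really drop, (b) the hypotheses are needed,
and (c) a gap remains between our bounds and the known constructions.

{\bf A drop in rank between curves.}
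The polynomial
$$f(x)=(1+2x-2x^2+4x^3-10x^4+50x^5+125x^6)(1-110x^6)=1+\sum_{i=1}^{12}c_ix^i$$
of Coppersmith and Davenport~\cite{CD} has $13$ terms. Its square has $12$ terms, with
exponents $0,1,5,6,7,11,12,17,18,19,23,24$. Let
$\calX=\{(s^i)_{i=1}^{12}\mid s\in\R\}$ and
$\calZ=\{(c_it^i/\theta)_{i=1}^{12}\mid t\in\R\}$. On $\calX\times\calZ$ we have
$k_{\le d}=f(st)^d$, so $\crk_1=13$, $\crk_2=12$ and $\frk_2(\calX)=25$. The same
construction for $f(x)f(x^{25})\cdots f(x^{25^{j-1}})$ gives the values $13^j$, $12^j$
and $25^j$. So no bound in Theorem~\ref{Thm:cross}.a--c can be linear in~$r$.

{\bf Both manifolds must be irreducible.}
Let $\calZ=\{0,e_1/\theta,\dots,e_n/\theta\}$, and let $\calX$ be the curve of points
whose $j$-th coordinate is $-1\pm\sqrt{a+j}$, where $a\ge-1$. The square roots generate
an extension of $\CC(a)$ of degree $2^n$. Hence $\calX$ is irreducible and
$\crk_1=n+1$. However, $\crk_2=2$. The roles of $\calX$ and $\calZ$ can be exchanged.

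{\bf The equation must be monic.}
The kernel $y=\sum_{i=0}^{j-1}s^it^{j-1-i}$ has rank $j$. It solves the equation
$(s-t)y=s^j-t^j$, whose coefficients have rank~$2$.

{\bf The size of the bound.}
The kernel $y=(1+s_1t_1+\dots+s_lt_l)^D$ satisfies the hypothesis of
Theorem~\ref{Thm:root} and has rank $\binom{D+l}{l}$. So polynomial growth in $D$ is
correct for fixed $l$, with an exponent between $l$ and $2^{9l}$. We do not know the
true exponent.

\newpage
\section*{Appendix}

Let $F$ and $E$ be algebraic closures of $\CC(s)$ and $\CC(t)$, with derivations
$\partial_s$ and $\partial_t$. The ring $F\otimes E$ is a domain. Let $\Omega$ be an
algebraic closure of its field of fractions. The fields $F$, $E$ and $\Omega$ are
abstractly isomorphic to $\CC$, so results on complex varieties apply over them. We use
the following known facts.

{\bf (F1)} Let $W\subseteq\CC^q$ be an irreducible variety of dimension $k$ and degree
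$\delta$. Closures of linear images of $W$ have degree at most $\delta$. Near a general
point, $W$ is cut out by $q-k$ polynomials of degree at most $\delta$ with independent
differentials. Let $\lambda:W\to\CC^k$ be a linear projection whose centre at infinity
misses the closure of $W$, as a general one does. Then $\lambda$ is finite. The norm
under $\lambda$ of a polynomial $f$ is a polynomial of degree at most $\delta\deg f$,
and its pull-back is divisible by $f$ in $\CC[W]$.

{\bf (F2)} (Waldschmidt--Skoda~\cite{Wal,Sko}.) If a non-zero polynomial of degree $e$
on $\CC^k$ vanishes to order at least $\mu\ge1$ at all points of a set, then a non-zero
polynomial of degree at most $ke/\mu$ vanishes on that set. This is usually stated for
finite sets. The general case follows because the polynomials of bounded degree form a
finite-dimensional space.

{\bf (F3)} (Zariski; see~\cite[Chapter~4]{Dim}.) If a line $\ell$ is transversal to a
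reduced hypersurface $H\subset\PP^w$, then
$\pi_1(\ell\setminus H)\to\pi_1(\PP^w\setminus H)$ is surjective. Small loops around the
points of $\ell\cap H$ map to meridians of the corresponding components.

{\bf (F4)} Curves on a normal projective surface have rational intersection numbers,
defined by pull-back to a resolution~\cite{Mum}. The projection formula and the Hodge
index theorem hold for them. Passing to the strict transform under a birational morphism
does not increase the self-intersection of a curve.

\medskip
{\bf Reduction to curves.}
In Proposition~\ref{Prop:power} and Theorem~\ref{Thm:root} we may assume $A=F$ and
$B=E$. Indeed, we may take $A$ and $B$ finitely generated. Write
$y=\sum_{i=1}^{\rho}a_i\otimes b_i$ with $\rho=\rk y$. The $a_i$ are linearly independent
on some $\rho$ points of the variety of $A$. Unless $A=\CC$, these points lie on an
irreducible curve. Restriction to it gives a homomorphism $A\to F$ that keeps the $a_i$
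independent. We treat $B$ in the same way. This preserves the rank of $y$ and its
equation, and it increases no rank.

{\bf Fixed and moving points.}
Let $C$ be a smooth projective complex curve with $\CC(C)\subset F$, and let $C_E$ be its
base change to $E$. Call a point of $C_E$ \emph{fixed} if it lies in $C(\CC)$, and
\emph{moving} otherwise. The local ring at a moving point $x$ is a localization of
$\CC(C)\otimes E$. Hence it is stable under $\partial_t$, and the non-zero elements of
$\CC(C)$ are units in it. For non-constant $f\in\CC(C)$, the function $f-f(x)$ is a
uniformizer at $x$. Its derivative $-\partial_t(f(x))$ is a unit, since $f(x)\notin\CC$.
Therefore
\begin{equation}\label{eq:order}
\ord_x(\partial_ta)=\ord_x(a)-1\qquad\text{if $x$ is moving and }0<\ord_x(a)<\infty.
\end{equation}

\begin{proof}[Proof (of Proposition~\ref{Prop:tensor})]
In a shortest expression $y=\sum_{i=1}^{\rho}a_i\otimes b_i$, both families are linearly
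independent. Every matrix of values of $y$ is a product of evaluation matrices of the two
families. These have rank at most $\rho$, and they are invertible for suitable choices of
$\rho$ points. If $aa'=0$ in $A$, then $\calX$ is the union of the real algebraic sets
$\{a=0\}$ and $\{a'=0\}$. So $a=0$ or $a'=0$ when $\calX$ is irreducible.
\end{proof}

\begin{proof}[Proof (of Proposition~\ref{Prop:power})]
We may assume $y\in\CC(C)\otimes E$. Suppose that $y$ has no moving zero. Then its divisor
is defined over $\CC$, and so is the one-dimensional Riemann--Roch space spanned by $y$.
This gives $\rk y=1$, which is excluded. So $y$ has a moving zero $x$.
By~\eqref{eq:order}, the functions $\partial_t^j(y^d)$ with $0\le j\le d$ have distinct
orders at $x$, so they are independent over $E$. They all lie in the $E$-span of the first
factors of any expression for~$y^d$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{Thm:root})]
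Assume $A=F$ and $B=E$. Put
$$p=(v_1,\dots,v_l,\partial_tv_1,\dots,\partial_tv_l)\in E^{2l}.$$
Let $\Gamma\subseteq\CC^{2l}$ be the zero set of all complex polynomials that vanish at
$p$. It is an irreducible curve or a point.

\smallskip
{\it Claim. Let $W\subseteq\CC^{2l}$ be an irreducible variety of degree $\delta$ that
contains $\Gamma$, and let $e=D\delta$. Then at least one of the following holds:
\begin{itemize}
\item[\rm(I)] $\rk y\le e^{l+1}+l$;
\item[\rm(II)] some polynomial of degree at most $16\,l\,\delta\,e^{10}$ vanishes on
$\Gamma$ but not on $W$.
\end{itemize}}

We first deduce the theorem. Start with $W=\CC^{2l}$, so that $e=D$. Whenever (II) holds,
intersect $W$ with that hypersurface and pass to a component containing $\Gamma$. By
B\'ezout's theorem, the new value $e'$ of $e$ is at most $16le^{12}$, so
$2le'\le(2le)^{12}$. The dimension drops each time. Hence (I) holds after at most $2l$
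steps, and then
$$\rk y\le(2le)^{l+1}\le(2lD)^{(l+1)144^l}\le(2D)^{l(l+1)144^l}\le(2D)^{2^{9l}},$$
where we used $2lD\le(2D)^l$ and $l(l+1)\le3^l$. It remains to prove the Claim.

\smallskip
{\it Step 1: an equation in independent variables.}
Let $W_0$ be the closure of the projection of $W$ to the first $l$ coordinates, and let
$w=\dim W_0$. Choose general linear forms $T=(T_1,\dots,T_w)$ in these coordinates. Let
$T'$ be the same forms in the last $l$ coordinates. Then $T:W\to\CC^w$ is dominant, and for
$\tau=T(p)$ we have $T'(p)=\partial_t\tau$.

Apply (F1) over $F$ to the projection $(T,Y)$ of $W_0\times\mathbb A^1$. The norm of $P$
lies in $F[T,Y]$, is monic in $Y$, has total degree at most $e$, and vanishes at
$(\tau,y)$. One of its irreducible factors $\Psi$ has the same properties. Let
$m=\deg_Y\Psi\le e$, and let $L=F(T)[Y]/(\Psi)$. The discriminant $\Delta\in F[T]$ of
$\Psi$ is non-zero and has degree at most $e(e-1)$.

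Let $G\in F[T]$ be the product of the irreducible polynomials over which $L/F(T)$ ramifies,
scaled so that one coefficient is $1$. It is squarefree and divides $\Delta$. We may assume
that
\begin{equation}\label{eq:indep}
\text{no non-zero complex polynomial of degree at most $e^2$ vanishes at $\tau$,}
\end{equation}
because otherwise (II) holds. In particular, $\Delta(\tau)\ne0$ in $F\otimes E$.

\smallskip
{\it Step 2: if $G\in\CC[T]$, then {\rm(I)} holds.}
Let $\nu:\Sigma\to\PP^w_F$ be the normalization in $L$. View
$U=H^0(\Sigma,\nu^*\mathcal O(e))$ as the space of elements of $L$ whose poles are bounded
by $e$ times the pull-back of the hyperplane at infinity. We have $Y\in U$, since $\Psi$ is
monic with coefficients of degree at most $e$. The linear system $U$ maps $\Sigma$ finitely
onto a non-degenerate variety of degree at most $me^w$. The degree of such a variety exceeds
its codimension. So $\dim_FU\le me^w+w\le e^{l+1}+l$.

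Extend $\partial_s$ to $L$ with $\partial_sT_i=0$. We show that it preserves $U$. It
preserves the local ring of every prime divisor of $\PP^w_F$, and hence every unramified
extension of such a ring. The components of $G=0$ and the hyperplane at infinity have local
equations $q\in\CC(T)$. By Abhyankar's lemma, adjoining a suitable root of $q$ to both fields
makes the extension unramified there. This root is a uniformizer killed by $\partial_s$. So
$\partial_s$ does not lower the valuations above these divisors, and $\partial_sU\subseteq U$.

It follows that $Y$ satisfies a non-zero homogeneous linear differential equation over $F$
of order at most $\dim_FU$. The substitution $(T,Y)\mapsto(\tau,y)$ is defined on
$F[T,Y,1/\Delta]/(\Psi)$. It commutes with $\partial_s$, because $\partial\Psi/\partial Y$ is
invertible in this ring. Hence $y$ satisfies the same equation, and so do the first factors
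in a shortest expression for $y$. They are independent over $\CC$, so $\rk y\le\dim_FU$.

\smallskip
{\it Step 3: otherwise $G(\tau)$ has many multiple zeros.}
From now on let $G\notin\CC[T]$. Choose the curve $C$ such that $\CC(C)$ contains the
coefficients of $\Psi$ and $G$, and such that $y\in\CC(C)\otimes E$. The coefficients of $G$
generate a line bundle $\calL$ on $C$ of some degree $h>0$. We regard $G$ as a section of
$\calL$ that depends polynomially on $T$. For every $x\in C(\CC)$, its value $G(x,T)$ is then a
non-zero complex polynomial. By~\eqref{eq:indep}, the $h$ zeros of $G(\tau)$ on $C_E$ are all
moving. Let $\kappa$ be the sum of the orders of its multiple zeros. We show that
\begin{equation}\label{eq:many}
h\le2e^8\kappa .
\end{equation}

Since $\Delta(\tau)\ne0$, a general line through $\tau$ in $\PP^w_\Omega$ is transversal to the
reduced union of $\{\Delta=0\}$ and the hyperplane at infinity. As $\CC^w$ is Zariski dense in
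$\Omega^w$, there is such a line $u\mapsto\tau+cu$ with $c\in\CC^w$. By (F3), the polynomial
$\Psi(\tau+cu,Y)$ is irreducible over $\Omega$. Moreover, the finite branch points of the
resulting cover of the $u$-line are exactly the roots of $G(\tau+cu)$, and these roots are
simple.

Let $\pi:S\to C_E\times\PP^1$ be the normal cover defined by $\Psi(\tau+cu,Y)$. Let $\mathcal B$
be the union of the components of its branch curve that dominate $C_E$. It consists of the
closure of the roots of $G(\tau+cu)$, and possibly of $u=\infty$. Its degree $b$ over $C_E$ is at
most $e(e-1)+1\le e^2$. The curve $u=0$ is not a component of $\mathcal B$, and the simple root
$y$ of $\Psi(\tau,Y)$ gives a section of $\pi$ over it. The local intersection number of
$\mathcal B$ with $u=0$ at $(x,0)$ is the order of the section $G(\tau)$ at $x$. So the total
intersection number is $h$.

The leading coefficient of $\Delta(\tau+cu)$ in $u$ is the value at $c$ of the top-degree form of
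$\Delta$. This is a non-zero element of $\CC(C)$, hence a unit at every moving point $x$. The
coefficients of $\Psi(\tau+cu,Y)$ are regular at $x$. So $\{x\}\times\PP^1$ is not in the branch
curve. Consequently, at every simple zero of $G(\tau)$, the whole branch curve is smooth and
transversal to $u=0$. The Tangency Lemma below gives $h\le2m^2b^3\kappa$, which
implies~\eqref{eq:many}.

\smallskip
{\it Step 4: a resultant of high multiplicity.}
Choose a line bundle $\calM$ on $C$ with $H^0(\calM)=H^1(\calM)=0$. A general line bundle of
degree $\operatorname{genus}(C)-1$ will do. For $j\ge0$ we get $H^1(\calM\otimes\calL^j)=0$, and
thus $\dim H^0(\calM\otimes\calL^j)=jh$. For sections $a,a'$ of $\calL$, the map
$$H^0(\calM\otimes\calL)^2\longrightarrow H^0(\calM\otimes\calL^2),\qquad
(\xi,\xi')\mapsto\xi a+\xi'a',$$
is therefore given by a square matrix of size $2h$ that is linear in $(a,a')$. If $a$ and $a'$ have
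no common zero, its kernel is $H^0(\calM)=0$. Suppose instead that $a\ne0$ and that both sections
vanish on an effective divisor $N$. Then the kernel contains $(\zeta a',-\zeta a)$ for all
$\zeta\in H^0(\calM(N))$, so its dimension is at least $\deg N$ by Riemann--Roch.

Let $\calR(T,T')$ be the determinant for $a=G$ and $a'=G':=\sum_iT_i'\,\partial G/\partial T_i$. It
is a complex polynomial on $\CC^{2l}$ of degree at most $2he^2$. At $p$, the two sections are
$G(\tau)$ and $\partial_t(G(\tau))$. By~\eqref{eq:order}, they vanish on a common divisor of some
degree $\mu\ge\kappa/2>0$. So the matrix has corank at least $\mu$ on $\Gamma$. Together
with~\eqref{eq:many}, this shows that
\begin{equation}\label{eq:mult}
\text{$\calR$ vanishes to order at least $\mu$ along $\Gamma$,}\qquad
\deg\calR\le8e^{10}\mu .
\end{equation}

\smallskip
{\it Step 5: the resultant does not vanish on $W$.}
Take equations for $W$ near a general point as in (F1), and complete $T$ to a system of linear
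coordinates. Since $T|_W$ is generically a submersion, some maximal Jacobian minor with respect to
the remaining coordinates is non-zero on $W$. Its degree is at most $2l\delta$. If it vanishes on
$\Gamma$, then (II) holds. So we may assume that at a general point of $\Gamma$ the variety $W$ is
smooth and $T|_W$ is a submersion. Represent $p$ by a holomorphic arc $p(t)$, for $t$ near a general
$t_0\in\CC$, and choose local coordinates $(T,\eta)$ on $W$ at $p(t_0)$.

Suppose that $\calR$ vanishes on $W$. Then the set $\{G=G'=0\}\subsetneq C\times W$ projects onto $W$.
Since $C$ is complete, so does one of its components. This component is a hypersurface, and it
contains a point $(x_0,p(t_0))$.

The divisor of $G$ on $C\times\CC^w$ is reduced, because $G$ is squarefree and no $G(x,T)$ is the zero
polynomial. Also, $G$ does not involve $\eta$. So a local branch of our hypersurface is given by an
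irreducible analytic factor $\gamma(x,T)$ of $G$, and this factor is simple. Since $\gamma$ divides
$G'$, the product rule gives
$$\sum_iT_i'\,\frac{\partial\gamma}{\partial T_i}=\psi\,\gamma$$
for a holomorphic germ $\psi$ on $C\times W$. Along the arc we have $T'=dT/dt$. Hence the function
$\gamma(x_0,\tau(t))$ solves a homogeneous linear differential equation of first order and vanishes at
$t_0$. It is therefore zero. Thus $G(x_0,\tau)=0$, which contradicts~\eqref{eq:indep}.

\smallskip
{\it Step 6: conclusion.}
Let $k=\dim W\le2l$, and let $\lambda:W\to\CC^k$ be a general linear projection. It is a local
isomorphism at a general point of $\Gamma$. By Step~5 and (F1), the norm of $\calR$ is a non-zero
polynomial of degree at most $\delta\deg\calR$ whose pull-back is a multiple of $\calR$.
By~\eqref{eq:mult}, it vanishes to order at least $\mu$ along $\lambda(\Gamma)$. Now (F2) yields a
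non-zero polynomial $Q$ that vanishes on $\lambda(\Gamma)$ and satisfies
$$\deg Q\le k\delta\deg\calR/\mu\le16\,l\,\delta\,e^{10}.$$
So $Q\circ\lambda$ proves (II).
\end{proof}

It remains to establish the inequality used in Step~3.

\begin{TLem}
Let $C$ be a smooth projective complex curve, $S$ an irreducible normal surface, and
$\pi:S\to C\times\PP^1$ a finite map of degree $m$. Assume that the generic fibre of $S\to C$ is
geometrically irreducible. Let $\mathcal B$ be the union of the components of the branch curve that
dominate $C$, and let $b$ be its degree over $C$. Assume that $O=C\times\{0\}$ is not contained in
$\mathcal B$ and that $\pi$ has a section over $O$.

Call a point of $\mathcal B\cap O$ ordinary if the whole branch curve is smooth and transversal to $O$
there. Let $h=\mathcal B\cdot O$, and let $\kappa$ be the contribution of the non-ordinary points to
this number. Then $h\le2m^2b^3\kappa$.
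\end{TLem}

\begin{proof}
We may assume $h>0$, and hence $m\ge2$. Let $\sigma$ be the image of the section. We use two consequences
of the local structure of a normal cover of a smooth surface with local coordinates $(\xi,\eta)$.
\begin{itemize}
\item[(i)] If the branch curve lies in $\xi=0$, each local sheet is obtained by extracting a root of
$\xi$. So the cover is \'etale along every section over $\eta=0$.
\item[(ii)] If the branch curve lies in $\xi\eta=0$, each local sheet is a quotient of a cover obtained by
extracting roots of $\xi$ and $\eta$. So distinct components of the preimage of $\eta=0$ do not meet.
\end{itemize}
By (i), $\pi$ is \'etale along $\sigma$ above the ordinary points.

Replace $C$ by a finite cover over which $\mathcal B$ splits into sections $B_1,\dots,B_b$, and replace $S$
by its normalized pull-back, which is irreducible. From now on, call a point ordinary if it lies over an
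ordinary point. Then $h$ and $\kappa$ are multiplied by the same factor, and $\pi$ is still \'etale along
$\sigma$ above the ordinary points. Let $h_i=B_i\cdot O$, numbered such that $h_1\ge h/b$. We have
$B_i\cdot B_j=h_i+h_j$ for all $i,j$.

Blow up the non-ordinary points of $\mathcal B\cap O$ repeatedly, until the strict transforms of
$\mathcal B$ and $O$ no longer meet above them. This takes at most $\kappa$ blow-ups. Replace $S$ by the
normalization of the new surface in the function field of $S$, and keep the names of the strict transforms.
The new branch curve lies in the union of $\mathcal B$ and of fibres over $C$. A section meets each fibre
transversally in a smooth point. So (i) shows that $\pi$ is now \'etale along all of $\sigma$. Choose an
irreducible curve $R\subset S$ over $B_1$ along which $\pi$ ramifies, and let $a\ge1$ be its degree over
$B_1$. Then
$$\sigma^2=O^2\ge-\kappa,\qquad\sigma\cdot R=0 .$$

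Next we bound $R^2$. At most $\sum_{j\ge2}(h_1+h_j)\le(b-1)h$ further blow-ups separate $B_1$ from the other
$B_j$. The self-intersection of $B_1$ was $2h_1\ge0$ at the start, and $\kappa\le h$. So the final strict
transform $\tilde B_1$ satisfies $\tilde B_1^2\ge-bh$. The branch curve has normal crossings along
$\tilde B_1$. By (ii), the strict transform $\tilde R$ of $R$ in the corresponding normal cover meets no other
component over $\tilde B_1$. If $\epsilon$ is its ramification index, the projection formula gives
$\epsilon\tilde R^2=a\tilde B_1^2$. By (F4),
$$R^2\ge\tilde R^2\ge-abh .$$

Finally, let $f$ and $g$ be the pull-backs to $S$ of general curves $\{x\}\times\PP^1$ and $C\times\{u\}$. Then
$$f^2=g^2=0,\quad f\cdot g=m,\quad\sigma\cdot f=1,\quad\sigma\cdot g=0,\quad
R\cdot f=a,\quad R\cdot g=ah_1 .$$
The classes $\sigma_0=\sigma-\frac1mg$ and $R_0=R-\frac amg-\frac{ah_1}mf$ are orthogonal to $f$ and $g$. They
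satisfy
$$\sigma_0^2=\sigma^2,\qquad R_0^2=R^2-\frac{2a^2h_1}{m},\qquad
\sigma_0\cdot R_0=-\frac{ah_1}{m}.$$
Since $(f+g)^2>0$, the Hodge index theorem shows that the intersection form is negative semidefinite on the span
of $\sigma_0$ and $R_0$. The Cauchy--Schwarz inequality gives
$$\frac{a^2h_1^2}{m^2}\le\kappa\Bigl(abh+\frac{2a^2h_1}{m}\Bigr)\le a^2(b+1)\,\kappa h .$$
With $h_1\ge h/b$ we obtain $h\le m^2b^2(b+1)\kappa\le2m^2b^3\kappa$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{Thm:cross})]
We use the domains $A$ and $B$ of Proposition~\ref{Prop:tensor} and begin with~(d). We may take $g$ monic. Write
$g(p)=\sum_{i=1}^ra_i\otimes v_i$, and apply Theorem~\ref{Thm:root} to $P=g(Y)-\sum_ia_iV_i$.

For (a), we may assume $\crk_1\ge2$. Then $d<r$ by Proposition~\ref{Prop:power}, and the claim follows from (d) with
$p=k_{\le1}$ and $g=Y^d$.

If $\calZ$ lies in no hyperplane, then $1$ and the coordinate functions are independent in $B$. Hence
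$\crk_1=\frk_1(\calX)$, which is one more than the dimension of the affine hull of $\calX$. This proves~(b).

For (c), we may assume that $\calX$ is not a point, so that again $d<r$. Polynomials of degree at most $d$ are spanned
by products of $d$ affine functions. Therefore
$\frk_d(\calX)\le\frk_1(\calX)^d\le(2r)^{r2^{9r}}\le2^{2^{11r}}$.
\end{proof}

\begin{proof}[Proof (of Corollary~\ref{Cor:sparse})]
For (a), substitute $s_jt_j$ for the $j$-th variable. The coefficient matrix of $f(st)$ is diagonal, so its rank is the
number of terms of $f$. Apply Theorem~\ref{Thm:root} to $P(M_1(s)V_1,\dots,M_l(s)V_l,Y)$ with $v_i=M_i(t)$.

For (b) we use the main theorem of~\cite{Z07}: under the stated hypothesis, either $f=\alpha x^j+\beta$ or
$\deg g\le2l(l-1)$. In the first case there is nothing to show. In the second, take $g$ monic, write
$g(f)=c_0+\sum_{i=1}^lc_iM_i$, and apply (a) to $P=g(Y)-c_0-\sum_ic_iV_i$.

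Part (c) is proved like Theorem~\ref{Thm:cross}.a, with $A=\CC[z]$ and $B=\CC[\bar z]$.
\end{proof}

\end{document}
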